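# ROBUST ESTIMATION OF MOMENT CONDITION MODELS UNDER SLOWLY MIXING PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much serial dependence a perturbation of a moment condition model may have before optimally robust estimation breaks down. Evdokimov, Kitamura, and Otsu (2009) obtain a minimax mean squared error over Hellinger neighborhoods of the law of $M$ consecutive observations. Their perturbations have more than two moments and summable mixing coefficients. We allow perturbations with no moments and with mixing coefficients as large as $k^{-a}$, where $a$ may be below one. For a smooth model with more than two moments and sufficiently fast polynomial mixing, and for $M\asymp n^\mu$ with $0<\mu<1$, we find an explicit critical exponent $\rho$. (i) If $\rho>1/2$, their bound is the local asymptotic minimax risk among all estimators, and a clipped blockwise minimum Hellinger distance estimator attains it. (ii) If $\rho<1/2$, uniform root-$n$ estimation fails already for a mean, whose minimax rate is $n^{-\rho}$ up to logarithms. (iii) If $\mu<(1-a)/(1+a)$, the local minimax risk is infinite at every IID law of every such model.

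*Keywords:* Blocking, Hellinger Distance, Local Asymptotic Minimax, Robustness, Strong Mixing.

*JEL Classification Number:* C14.

## 1. Introduction

Dynamic economic models are often estimated from moment restrictions, using series that are measured with error. The errors can be far more persistent than the variables themselves: a change in survey design, for instance, may distort a series for years. A researcher who is willing to assume weak dependence for the model therefore has little reason to assume it for the departures from the model. This paper studies how far that second assumption can be relaxed.

To fix ideas, let $X_t\in\mathcal X\subset\mathbb R^d$ be strictly stationary under $P_0$, let $g:\mathcal X\times\Theta\to\mathbb R^m$ with $\Theta\subset\mathbb R^p$, and suppose that

$$E_{P_0}[g(X_t,\theta_0)]=0. \tag{1.1}$$

The sample $(X_1,\dots,X_n)$ is drawn from a perturbed law $Q$, which need not be stationary. The target is a scalar $\tau(\theta_0)$.

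Robustness over shrinking Hellinger neighborhoods goes back to Beran (1977); see also Rieder (1994). Kitamura, Otsu, and Evdokimov (2013) treat (1.1) with IID data. The closest work to ours is Evdokimov, Kitamura, and Otsu (2009), henceforth EKO. They require every window of $M$ observations to be within Hellinger distance $r\sqrt{M/n}$ of its law under $P_0$. They also require $Q$ to have $\eta>2$ moments and to satisfy $\sum_k\alpha_Q(k)^{1-2/\eta}<\infty$. Their Theorem 3.2 states that the blockwise minimum Hellinger distance estimator (MHDE) has maximum asymptotic mean squared error $(1+4r^2)B^*$, where $B^*$ is the efficient GMM variance of Hansen (1982). It also states that this is optimal in a class of asymptotically linear estimators.

Several later papers bear on the problem. Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022) study optimal procedures under local misspecification in asymptotically normal settings. Sueishi (2026) proves that $B^*$ is a local minimax bound for arbitrary estimators in the correctly specified strongly mixing model. Forneron (2023) treats a sample with geometrically mixing regular observations and a limited number of outliers. Lovas and Tukora (2026) give deviation bounds for the median of means under any polynomial mixing rate. To our knowledge, no earlier result determines how slowly a perturbation may mix while the bound $(1+4r^2)B^*$ remains attainable.

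One might expect no room for improvement, since summability is essentially sharp for the central limit theorem (Doukhan, Massart, and Rio, 1994). The Hellinger restriction, however, already controls dependence up to lag $M$. We show that this can substitute for mixing, and we find the exact tradeoff between the exponents.

For example, take an IID model with four moments and $M\asymp n^{1/3}$. The summability condition of EKO admits $\alpha_Q(k)=k^{-a}$ only if $a>2$. We show that the local minimax risk equals $(1+4r^2)B^*$ for every $a>1/2$ and is infinite for every $a<1/2$.

## 2. The Estimator

The Hellinger distance is $H(P,Q)=\{\int(dP^{1/2}-dQ^{1/2})^2\}^{1/2}$. As in Kitamura (1997) and EKO, form $n_B=\lfloor(n-M)/L\rfloor+1$ blocks of length $M$ whose starting points are $L$ apart. Put $N=n/M$ and

$$\phi_j(\theta)=\frac1{\sqrt M}\sum_{l=1}^M g(X_{(j-1)L+l},\theta).$$

Since $Q$ may have no moments, we clip these sums in the manner of Huber (1964), at a level $c_n$ slightly below $\sqrt N$:

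$$\psi_j(\theta)=\phi_j(\theta)\min\{1,c_n/|\phi_j(\theta)|\},\qquad \bar\psi(\theta)=\frac1{n_B}\sum_j\psi_j(\theta).$$

**Definition 2.1.** The clipped blockwise MHDE $\hat\theta$ is a measurable minimizer over $\Theta$ of

$$v_n(\theta)=\sup_\gamma\frac1{n_B}\sum_j\left(1-\frac1{1+\gamma'\psi_j(\theta)}\right),$$

where $\gamma$ ranges over the vectors that make all denominators positive.

With $c_n=\infty$ this is the dual form of the estimator of EKO. Under the assumptions below, $v_n$ is lower semicontinuous and $\Theta$ is compact, so the minimum exists.

## 3. Main Results

Write $Q^{(M,t)}$ for the law of the window $(X_t,\dots,X_{t+M-1})$, omitting $t$ under stationarity. Let $\alpha_Q(k)$ be the supremum of $|Q(A\cap A')-Q(A)Q(A')|$ over $t$, $A\in\sigma(X_i:i\le t)$ and $A'\in\sigma(X_i:i\ge t+k)$.

**Definition 3.1.** Let $\bar\alpha$ be a nonincreasing function with values in $[0,1]$. For a stationary law $P$, the neighborhood $\mathcal B_n(P,r)$ consists of the laws $Q$ of $(X_1,\dots,X_n)$ such that

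(i) $H(Q^{(M,t)},P^{(M)})\le r\sqrt{M/n}$ for $1\le t\le n-M+1$;

(ii) $\alpha_Q(k)\le\bar\alpha(k)$ for $k\ge\sqrt M$.

No moment condition is placed on $Q$. We write $E_0$ and $\alpha_0$ for $E_{P_0}$ and $\alpha_{P_0}$, and set $g_0(\theta)=E_0g(X_t,\theta)$. Let $G=\partial g_0(\theta_0)/\partial\theta'$, let $\Omega$ be the long-run covariance matrix of $g(X_t,\theta_0)$ under $P_0$, and let $\mathcal U\subset\Theta$ be a closed ball around $\theta_0$.

**Assumption 3.1.**

(i) $P_0$ is strictly stationary and $\sum_k\alpha_0(k)^{1-2/\eta}<\infty$ for some $\eta>2$.

(ii) $\Theta$ is compact, and $\theta_0$ is an interior point and the only zero of $g_0$.

(iii) $g(x,\cdot)$ is continuous for every $x$, and continuously differentiable on $\mathcal U$ for $P_0$-almost every $x$. The variables $\sup_\Theta|g|$, $\sup_{\mathcal U}|\partial g/\partial\theta'|$ and $\sup_{\mathcal U}|g|^\eta$ are $P_0$-integrable.

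(iv) $G$ has rank $p$ and $\Omega$ is nonsingular.

(v) $\tau$ is differentiable at $\theta_0$, with gradient $\dot\tau\ne0$.

(vi) $M\to\infty$, $M/n\to0$, and $L$ divides $M$.

**Assumption 3.2.** $\alpha_0(k)=O(k^{-b})$ for some $b>\eta/(\eta-2)$; $\bar\alpha(k)=k^{-a}$ with $0<a<b$; $M\asymp n^\mu$ with $0<\mu<1$; and $c_n=\sqrt N/\log N$.

Put $\Sigma=G'\Omega^{-1}G$ and $B^*=\dot\tau'\Sigma^{-1}\dot\tau$. With $\nu=a/(1+a)$ and $s=\eta(1+b)/(\eta+b)\in(2,\eta)$, define the critical exponent

$$\rho=\min\left\{\nu+\frac\mu2,\ \max\left\{\Big(1-\frac1\eta\Big)\nu,\ \Big(1-\frac1s\Big)(\nu+\mu)\right\}\right\}. \tag{3.1}$$

A comparison of all estimators must let the true parameter vary, since otherwise a constant would be optimal. Fix $\delta\in(0,s-2)$. Let $\mathcal P_n(R)$ be the set of pairs $(P,\theta)$ such that $P$ is strictly stationary and strongly mixing, $E_Pg(X_t,\theta)=0$, and

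$$|\theta-\theta_0|\le R/\sqrt n,\qquad H(P^{(M)},P_0^{(M)})\le R\sqrt{M/n},\qquad E_P|\phi_1(\theta)|^{2+\delta}\le R.$$

By Lemma 5.1, this set contains $(P_0,\theta_0)$ when $R$ is large. The maximum risk of an estimator $\hat\tau_n$ is

$$\mathcal R_n(\hat\tau_n;\kappa,R)=\sup_{(P,\theta)\in\mathcal P_n(R)}\ \sup_{Q\in\mathcal B_n(P,r)}\int\kappa\wedge n\{\hat\tau_n-\tau(\theta)\}^2\,dQ.$$

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold, and let $r>0$.*

*(i) Every sequence of estimators satisfies*

$$\lim_{\kappa\to\infty}\lim_{R\to\infty}\liminf_{n\to\infty}\mathcal R_n(\hat\tau_n;\kappa,R)\ge(1+4r^2)B^*.$$

*(ii) If $\rho>1/2$, then*

$$\lim_{\kappa\to\infty}\lim_{R\to\infty}\limsup_{n\to\infty}\mathcal R_n(\tau(\hat\theta);\kappa,R)=(1+4r^2)B^*.$$

*(iii) If $P_0$ is IID and $\mu<(1-a)/(1+a)$, the limit in (i) is infinite for every sequence of estimators.*

The condition in (iii) says that the first term in (3.1) is below $1/2$. The next result shows that all the terms in (3.1) are sharp.

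**Theorem 3.3.** *Let $g(x,\theta)=x-\theta$ and $\Theta=[-2,2]$. Let $\eta>2$ and $r\ge0$, let $a,b,\bar\alpha,M,c_n$ be as in Assumption 3.2, and let $L$ divide $M$. Let $\mathcal P$ be the class of stationary laws of real sequences with $E_P|X_t|^\eta\le1$ and $\alpha_P(k)\le k^{-b}$. Write $\theta_P=E_PX_t$.*

*(i) Uniformly over $P\in\mathcal P$ and $Q\in\mathcal B_n(P,r)$,*

$$\hat\theta-\theta_P=O_p\big(n^{-1/2}+n^{-\rho}\log^2n\big).$$

*(ii) If $\rho<1/2$, there is $c>0$ such that, for all large $n$ and every estimator $\tilde\theta$,*

$$\sup_{P\in\mathcal P}\ \sup_{Q\in\mathcal B_n(P,r)}Q\big\{|\tilde\theta-\theta_P|\ge cn^{-\rho}\big\}\ge1/4.$$

The upper bound at $P_0$ does not require polynomial rates. Let $q(x)=\inf\{y:P_0(|\phi_1(\theta_0)|>y)\le x\}$, and define

$$D=\min\{k\ge M:\bar\alpha(k)\le k/n\},\qquad u=D/n,$$

$$\Delta_n^2=N\Big(\int_0^uq\Big)^2+\sum_{1\le i\le D/M}\int_0^{\bar\alpha(iM)}\min\{q(x),q(u)\}^2\,dx.$$

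**Proposition 3.4.** *Let Assumption 3.1 hold. Allow $\bar\alpha$ to depend on $n$, and suppose that*

$$\bar\alpha(\sqrt M)\to0,\qquad c_n\to\infty,\qquad c_n=o(\sqrt N),\qquad \sqrt N\,E_0(|\phi_1(\theta_0)|-c_n)_+\to0. \tag{3.2}$$

*Such $c_n$ always exist. If $\Delta_n\to0$, then for all $\kappa$ and $r$,*

$$\limsup_{n\to\infty}\sup_{Q\in\mathcal B_n(P_0,r)}\int\kappa\wedge n\{\tau(\hat\theta)-\tau(\theta_0)\}^2dQ\le(1+4r^2)B^*.$$

*The condition $\Delta_n\to0$ holds whenever $\sup_n\sum_k\bar\alpha(k)^{1-2/\eta}<\infty$.*

**Discussion:**

(1) The inequality $\rho>1/2$ holds exactly when $\mu>(1-a)/(1+a)$ and, in addition, either $a>\eta/(\eta-2)$ or $\nu+\mu>s/(2s-2)$. Thus arbitrarily small $a>0$ is admissible if the blocks are long enough. The estimator in Theorems 3.2 and 3.3 does not use $a$, $b$, $\eta$ or $r$.

(2) Proposition 3.4 covers the neighborhoods of EKO, without their moment condition on $Q$ and for every $M\to\infty$ with $M=o(n)$. Here we read their mixing and moment conditions as bounds that are uniform over $Q$, which is how their proof uses them. Uniformity is needed, because each perturbation used to prove Theorem 3.2(iii) is finitely dependent.

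(3) Suppose one keeps a uniform bound on $E_Q\sup_\Theta|g(X_t,\theta)|^\eta$ and takes $\mu<1/2-1/\eta$. (Condition (5.2) of EKO forces $M=o(n^{1/2-1/\eta})$.) Then $\max_j\sup_\Theta|\phi_j|=O_p(\sqrt M\,n^{1/\eta})=o_p(c_n)$, so clipping is inactive with probability tending to one. The upper bound in Theorem 3.2(ii) then holds for their original estimator.

(4) The constant in Theorem 3.2(i) is that of EKO, and the bound for arbitrary estimators without perturbations is due to Sueishi (2026). The additional work here is to make the least favorable data laws satisfy the window restrictions and the bound $k^{-a}$ at the same time. The model laws in $\mathcal P_n(R)$ are not required to mix uniformly in $n$.

(5) We do not determine the minimax constant at $\rho=1/2$, or the logarithmic factor when $\rho<1/2$. The second term in (3.1) is shown to be necessary for a mean over the class $\mathcal P$, and not at every $P_0$.

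The proofs turn on the lag $n^{1-\nu}$, at which $k^{-a}=k/n$. Stretches of data that are this far apart can be decoupled, and the window restriction supplies the variance. This gives the upper bounds. Conversely, a perturbation can confine a fraction of order $n^{-\nu}$ of the block distribution to episodes of this length, which are so rare that the sample may contain none. This gives the impossibility results. Theorem 3.2(i) uses an exponential tilt of a partial sum that is clipped on several time scales.

## 4. Appendix

**Notation.** $C$ and $c$ are positive constants that do not depend on $n$, and TV is total variation distance. We drop the block index when it does not matter. The following standard facts are used throughout.

For a function $F$ and $H=H(P,Q)$, we have $\mathrm{TV}\le H$ and

$$E_Q|F|\le2E_P|F|+2H^2\sup|F|,\qquad |E_QF-E_PF|\le H\{(E_QF^2)^{1/2}+(E_PF^2)^{1/2}\}. \tag{4.1}$$

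Let $q_Y(x)=\inf\{y:\Pr(|Y|>y)\le x\}$. If $\sigma(Y)$ and $\sigma(Y')$ have mixing coefficient $\alpha$, then (Rio, 2017, Theorem 1.1)

$$|\operatorname{cov}(Y,Y')|\le4\int_0^\alpha q_Yq_{Y'}\le4\alpha\|Y\|_\infty\|Y'\|_\infty. \tag{4.2}$$

Under Assumption 3.1(i) it follows that

$$\Big\|\sum_{t\le k}\{F(X_t)-E_0F\}\Big\|_2\le C\sqrt k\,\|F\|_\eta. \tag{4.3}$$

These sums, divided by $\sqrt k$, are asymptotically normal with convergent variances (Ibragimov, 1962). In particular, $|\phi(\theta_0)|^2$ is uniformly integrable under $P_0$.

Let $Y_1,\dots,Y_J$ be real functions of successive time intervals that are at least $k$ apart. Let the $Y_j^*$ be independent with the same marginal laws. The characteristic functions of $\sum Y_j$ and $\sum Y_j^*$ differ by at most $16(J-1)\alpha(k)$ (Volkonskii and Rozanov, 1959). Apply Fourier inversion to a smooth function that lies between the indicators of $[-1,1]$ and $[-2,2]$. This gives, for every $x>0$,

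$$\Pr\Big\{\Big|\sum Y_j\Big|>2x\Big\}\le\Pr\Big\{\Big|\sum Y_j^*\Big|>x\Big\}+C(J-1)\alpha(k). \tag{4.4}$$

### 4.1. Clipping

In this subsection and in Lemmas 4.1 and 4.2, Assumption 3.1 and (3.2) are in force. Call a sequence of window laws *near* if its Hellinger distance from $P_0^{(M)}$ is $O(N^{-1/2})$. By (4.1) and $c_n^2/N\to0$, under every near sequence,

$$\psi(\theta_0)\to_dN(0,\Omega)\quad\text{and}\quad|\psi(\theta_0)|^2\text{ is uniformly integrable}. \tag{4.5}$$

Put $t(\theta)=\sqrt M|\theta-\theta_0|$ and $\beta(\theta)=\sqrt Mg_0(\theta)$. Assumption 3.1(ii)–(iv) gives $ct\le|\beta|\le Ct$ on $\Theta$. Define

$$w_j=\sup_{\theta\ne\theta_0}|\phi_j(\theta)-\phi_j(\theta_0)-\beta(\theta)|/t(\theta).$$

Then $E_0w_j\to0$. This follows from the mean ergodic theorem in the supremum norm, applied to $\partial g/\partial\theta'$ for $\theta\in\mathcal U$ and to $g$ for the remaining $\theta$.

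Clipping is the projection on a ball, so it is 1-Lipschitz. Hence, whenever $|\beta(\theta)|\le c_n/2$,

$$
\begin{aligned}
|\psi_j(\theta)-\psi_j(\theta_0)-\beta(\theta)|&\le\min(2c_n,tw_j)+2|\beta|\,\mathbb I\{|\phi_j(\theta_0)|>c_n/2\}\\
&\le C(t+N^{-1/2})Z_j,
\end{aligned}\tag{4.6}
$$

where $Z_j=\min(\sqrt Nc_n,w_j)+\mathbb I\{|\phi_j(\theta_0)|>c_n/2\}$. Since $\sup Z_j=o(N)$, (4.1) shows that $EZ_j\to0$ under every near sequence.

### 4.2. Key Lemmas

**Lemma 4.1.** *Under any sequence $Q_n\in\mathcal B_n(P_0,r)$,*

$$\sqrt N\{\bar\psi(\theta_0)-E_{Q_n}\bar\psi(\theta_0)\}=O_p(1+\Delta_n).$$

*This bound also holds if $P_0$ varies with $n$, provided only that $E_0|\phi(\theta_0)|^2$ stays bounded. If $P_0$ is fixed and $\Delta_n\to0$, the left side converges in distribution to $N(0,\Omega)$.*

*Proof.* We combine Bernstein's blocking method with quantile truncation, as in Rio (2017). Note that $1/N\le u\to0$, since $D\le\max\{M,\lceil n\bar\alpha(M)\rceil\}$.

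1. Let $K=q(u)$, so that $\sqrt NuK\le\Delta_n$. Fix a unit vector $v$. Let $y_j$ be the inner product of $v$ with the projection of $\phi_j(\theta_0)$ on the ball of radius $K\wedge c_n$. By (4.1),

$$\sqrt NE_{Q_n}|v'\psi_j(\theta_0)-y_j|\le2\sqrt N\int_0^uq+2r^2c_n/\sqrt N\le2\Delta_n+o(1).$$

It therefore suffices to treat $\sqrt Nn_B^{-1}\sum_j(y_j-Ey_j)$.

2. Suppose the starting points of blocks $j$ and $k$ differ by at least $(i+1)M$, where $i\ge1$. We have $\int_0^xq_Y^2=\inf_{z\ge0}\{zx+E(Y^2-z)_+\}$. Together with (4.1) and (4.2), this gives

$$|\operatorname{cov}_{Q_n}(y_j,y_k)|\le8\int_0^{\bar\alpha(iM)}(q\wedge K)^2+8r^2K^2/N.$$

For $i>D/M$ the integral is at most $uK^2$. Also $K^2/N\le uK^2$ and $(D/M)uK^2\le\Delta_n^2$. So for any integer $\omega\ge1$, the sum of these bounds over $i\le3\omega D/M$ is at most $C\omega\Delta_n^2$.

3. Let $D'=(\lceil D/M\rceil+1)M\le3D$. Divide $1,\dots,n_B$ into alternating long runs of $\omega D'/L$ indices and short runs of $D'/L$ indices. Runs of the same kind use observations at least $D$ apart. For each kind, the error in (4.4) and in the characteristic function is therefore at most $Cn\bar\alpha(D)/(\omega D)\le C/\omega$.

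By (4.1), the variances of the $y_j$ are bounded. By Step 2, the sum over a run of $l$ indices then has variance at most $Cl(M/L)(1+\omega\Delta_n^2)$. Since $n_B\sim NM/L$, Chebyshev's inequality and (4.4) show that the normalized sum exceeds $x(1+\Delta_n)$ in absolute value with probability at most $C\omega/x^2+C/\omega$. This proves the first two assertions.

4. Now let $P_0$ be fixed, so that $K\to\infty$. We claim that, uniformly over $|j-k|L\le2M$,

$$\operatorname{cov}_{Q_n}(y_j,y_k)=(1-|j-k|L/M)_+\,v'\Omega v+o(1). \tag{4.7}$$

Pass to a subsequence along which $|j-k|L/M$ converges. The two blocks divide into at most three disjoint intervals: their overlap and the two remainders. Each lies in a window, so its law under $Q_n$ is within $o(1)$ of its law under $P_0$ in total variation. The sum of $g(X_t,\theta_0)/\sqrt M$ over each interval thus has the same normal limit as under $P_0$.

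Deleting the last $\lceil\sqrt M\rceil$ terms of an interval, or all of them if there are fewer, changes its sum by $o_p(1)$. The shortened sums are asymptotically independent because $\bar\alpha(\sqrt M)\to0$. This identifies the joint limit of $(y_j,y_k)$, and the uniform integrability in (4.5) gives (4.7).

5. If $\Delta_n\to0$, let $\omega\to\infty$ so slowly that $\omega\Delta_n\to0$ and $\omega u\to0$. The short runs, and an incomplete last run, contain a vanishing fraction of the indices. They are negligible by Step 3.

Since $L$ divides $M$, the weights in (4.7) sum over $k$ to $M/L$. By Steps 2 and 4, a long run of $l$ indices has variance $l(M/L)\{v'\Omega v+o(1)\}$. Its normalized sum is bounded by $C\omega\sqrt NuK\le C\omega\Delta_n\to0$. Lindeberg's theorem applies to the independent copies, and the decoupling error $C/\omega$ vanishes. ∎

**Lemma 4.2.** *Let $Q_n\in\mathcal B_n(P_0,r)$ and suppose $\sqrt N\bar\psi(\theta_0)=O_p(1)$. Then*

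$$\sqrt n(\hat\theta-\theta_0)=-\Sigma^{-1}G'\Omega^{-1}\sqrt N\bar\psi(\theta_0)+o_p(1).$$

*Proof.* The expansion of the dual criterion follows Newey and Smith (2004). Let $\hat\Omega(\theta)=n_B^{-1}\sum_j\psi_j(\theta)\psi_j(\theta)'$.

First, $\hat\Omega(\theta_0)\to_p\Omega$. Indeed, by (4.5) we may truncate the summands at a fixed level. The variance of the average is then $O(1/N+\bar\alpha(M))$ by (4.2). Next, (4.6) and $|\psi_j|\le c_n$ give, uniformly on $\{|\beta(\theta)|\le c_n/2\}$,

$$
\begin{aligned}
\bar\psi(\theta)&=\bar\psi(\theta_0)+\beta(\theta)+o_p(1)(t+N^{-1/2}),\\
|\hat\Omega(\theta)-\hat\Omega(\theta_0)|&\le O_p(c_n)(t+N^{-1/2}).
\end{aligned}\tag{4.8}
$$

Let $\theta=\theta_0+\xi/\sqrt n$ and $\gamma=z/\sqrt N$, with $\xi$ and $z$ bounded. Then $\max_j|\gamma'\psi_j|\to0$. By (4.8), $N$ times the function maximized in Definition 2.1 equals

$$z'\{\sqrt N\bar\psi(\theta_0)+G\xi\}-z'\Omega z+o_p(1)$$

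uniformly. That function is concave in $z$, so uniformly over bounded $\xi$,

$$Nv_n(\theta_0+\xi/\sqrt n)=\tfrac14\big|\Omega^{-1/2}\{\sqrt N\bar\psi(\theta_0)+G\xi\}\big|^2+o_p(1). \tag{4.9}$$

It remains to show that $\sqrt n(\hat\theta-\theta_0)=O_p(1)$. Take $\gamma$ of length $N^{-1/2}$ in the direction of $\bar\psi(\theta)$. Since $x/(1+x)\ge x-2x^2$ for $|x|\le1/2$,

$$Nv_n(\theta)\ge\sqrt N|\bar\psi(\theta)|-2\operatorname{tr}\hat\Omega(\theta).$$

On $\{|\beta|\le c_n/2\}$, the right side is at least $(c-o_p(1))\sqrt n|\theta-\theta_0|-O_p(1)$, by (4.8) and $c_n=o(\sqrt N)$.

On $\{|\beta|>c_n/2\}$, consider the blocks with $|\phi_j(\theta_0)|\le\sqrt{c_n}$ and with $w_j$ below a small constant. They form a fraction $1-o_p(1)$ of all blocks. For them $|\phi_j(\theta)-\beta|\le|\beta|/2$, and hence $\beta'\psi_j(\theta)/|\beta|\ge c_n/5$. So with probability tending to one, $Nv_n\ge\sqrt Nc_n/6-2c_n^2$ throughout this set, and this bound diverges.

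Since $Nv_n(\theta_0)=O_p(1)$, the required rate follows. Minimizing (4.9) completes the proof. ∎

The next lemma turns closeness of two block laws into closeness of two whole samples, without changing the law of any window. Splitting off a common component is familiar from lower bounds under contamination (Chen, Gao, and Ren, 2018). For other constructions in which independence of small sets of observations hides long-range behavior, see Bradley and Pruss (2009).

**Lemma 4.3.** *Let $u_0=3^{-a}n^{-\nu}/12$, and let $\ell\le n^{1-\nu}$ be a positive integer. Suppose $\mathrm{TV}(F_1^{\otimes\ell},F_2^{\otimes\ell})\le u_0$. Then there are two random sequences with the following properties.*

*(i) Any $\ell$ consecutive terms of the $i$-th sequence have law $F_i^{\otimes\ell}$.*

*(ii) Their mixing coefficients are at most $9u_0$, and vanish at lags above $2n^{1-\nu}$.*

*(iii) The laws of their first $2n$ terms are within $1/2$ in total variation.*

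*Proof.* Let $\tilde F$ be the minimum of the two product measures, normalized to mass one. Then $F_i^{\otimes\ell}=(1-u_0)\tilde F+u_0R_i$ for some probability measures $R_i$.

Cut time into blocks of length $\ell$. Group the blocks into episodes of a common length between $n^{1-\nu}$ and $2n^{1-\nu}$. Give each episode two switches, one for its odd-numbered blocks and one for its even-numbered blocks. All switches are independent, and each is on with probability $u_0$. Given the switches, draw the blocks independently, from $R_i$ if the relevant switch is on and from $\tilde F$ otherwise.

Every block has law $F_i^{\otimes\ell}$, and adjacent blocks are independent. This proves (i).

For (ii), fix a time $t$. Force both switches of its episode to be off, and then replace the law of its block by $F_i^{\otimes\ell}$. This changes the law of the sequence by at most $3u_0$ in total variation. It also makes the terms up to $t$ independent of the later ones. Hence the mixing coefficients are at most $9u_0$. They vanish at long lags because distinct episodes are independent.

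Finally, at most $3n^\nu$ episodes meet the first $2n$ terms. All their switches are off with probability at least $1-6u_0n^\nu\ge1/2$. On that event the two sequences have the same conditional law. ∎

Since $a(1-\nu)=\nu$, we also have

$$10u_0\le k^{-a}\qquad\text{for }1\le k\le3n^{1-\nu}. \tag{4.10}$$

### 4.3. Proof of Theorem 3.2

**Proof of (i).** 1. Let $h$ be $g(\cdot,\theta_0)$, truncated at a high level and centered under $P_0$. Let $\Omega_h$ be its long-run covariance matrix, and let $\Omega_{gh}$ be the long-run covariance of $g(\cdot,\theta_0)$ with $h$. By (4.3), both tend to $\Omega$ as the truncation level grows. Put

$$\dot\theta=\Sigma^{-1}\dot\tau/\sqrt{B^*},\qquad\lambda_1=-\Omega_{gh}^{-1}G\dot\theta,\qquad\iota^2=\lambda_1'\Omega_h\lambda_1,\qquad\theta_{n,x}=\theta_0+x\dot\theta/\sqrt n.$$

Then $\iota\to1$ as the level grows, and $\sqrt n\{\tau(\theta_{n,x})-\tau(\theta_0)\}\to x\sqrt{B^*}$ for each $x\in\mathbb R$.

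2. We first construct the data laws. Apply Lemma 5.2 with $T=n$, and let $Q_{n,x}$ be the law of the sample under $f_{x\lambda_1}P_0$. It satisfies Definition 3.1(ii) for large $n$. By Lemma 5.2(i),

$$\log f_{x\lambda_1}=x\zeta_n-x^2\iota^2/2+o_p(1),\qquad\zeta_n\to_dN(0,\iota^2)\quad\text{under }P_0. \tag{4.11}$$

3. We next construct stationary laws that satisfy the model. We use the regenerative device of Sueishi (2026, Lemma 2.1), who builds on Thorisson (1992).

Fix $\epsilon\in(0,r/2)$ and apply Lemma 5.2 with $T=\lceil2/\epsilon^2\rceil n$. Concatenate independent segments of length $T$ or $T-1$, with equal probabilities. Each segment has the law of the corresponding initial observations under $f_\lambda P_0$. Start the process in equilibrium. The segment length and the position in the segment form a finite irreducible aperiodic Markov chain. The process is therefore stationary and geometrically strongly mixing.

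Let $\tilde g_t=g(X_t,\theta_{n,x})-g_0(\theta_{n,x})$. For this process, $\sqrt n$ times the mean of $g(X_t,\theta_{n,x})$ is

$$\Phi_n(\lambda)=\sqrt ng_0(\theta_{n,x})+\frac{\sqrt n}{T-1/2}E_0\Big[f_\lambda\Big(\sum_{t\le T}\tilde g_t-\tfrac12\tilde g_T\Big)\Big].$$

By (4.3) and dominated convergence, replacing $\tilde g_t$ by $g(X_t,\theta_0)$ changes the sum by $o(\sqrt n)$ in $L^2$. The joint central limit theorem and Lemma 5.2(i) then give $\Phi_n(\lambda)\to xG\dot\theta+\Omega_{gh}\lambda$, locally uniformly in $\lambda$.

Apply Brouwer's theorem to the continuous map $\lambda\mapsto\lambda-\Omega_{gh}^{-1}\Phi_n(\lambda)$ on small balls around $x\lambda_1$. It yields zeros of $\Phi_n$ that converge to $x\lambda_1$. Call the resulting stationary law $P_{n,x}$. It satisfies the moment condition exactly at $\theta_{n,x}$.

4. By Lemma 5.2(ii), the density of a window under a tilted law is $1+N^{-1/2}Y$, where $Y=\lambda'S_W/\sqrt M+o_{L^2}(1)$. The variables $Y^2$ are uniformly integrable, so the square root of the density is $1+N^{-1/2}\{Y/2+o_{L^2}(1)\}$. Hence tilts converging to $x\lambda_1$ and $x'\lambda_1$ give window laws at distance $\{\iota|x-x'|/2+o(1)\}N^{-1/2}$, uniformly in the positions of the windows.

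Under $P_{n,x'}$, a window crosses a segment boundary with probability at most $M/(T-1)$. Since $H^2$ is convex and at most $2$,

$$\sqrt N\max_tH(Q_{n,x}^{(M,t)},P_{n,x'}^{(M)})\le\iota|x-x'|/2+\epsilon+o(1). \tag{4.12}$$

Put $x_0=2(r-2\epsilon)/\iota$. Then $Q_{n,x}\in\mathcal B_n(P_{n,x\pm x_0},r)$ for large $n$.

Also $(P_{n,x'},\theta_{n,x'})\in\mathcal P_n(R)$ for large $R$ and $n$. The Hellinger condition is (4.12) with $x=0$. For the moment condition, split the window into its at most two pieces. On each piece, apply Hölder's inequality with Lemma 5.1(i) and the bounded moments of $f_\lambda$, noting that $\sqrt Mg_0(\theta_{n,x'})\to0$.

5. Let $\hat x=\sqrt n\{\hat\tau_n-\tau(\theta_0)\}/\sqrt{B^*}$. Average the risks under $Q_{n,x}$ for the two targets $\theta_{n,x\pm x_0}$. For any finite set of values of $x$ and all large $R$,

$$\mathcal R_n(\hat\tau_n;\kappa,R)\ge\max_xE_{Q_{n,x}}\,l(\hat x-x)-o(1),\qquad l(y)=\frac\kappa2\wedge B^*(y^2+x_0^2).$$

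The loss $l$ is bounded, continuous and nondecreasing in $|y|$. Under (4.11), the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that the supremum over finite sets of the lower limit of the right side is at least $El(Z/\iota)$, where $Z\sim N(0,1)$.

As $\kappa\to\infty$, this tends to $B^*\{1+4(r-2\epsilon)^2\}/\iota^2$. Now let $\epsilon\to0$ and $\iota\to1$.

**Proof of (ii).** By (i), only the upper bound is needed. Lemma 5.1 gives (3.2) and $\Delta_n\to0$. Take any sequences $(P_n,\theta_n)\in\mathcal P_n(R)$ and $Q_n\in\mathcal B_n(P_n,r)$. Then $Q_n\in\mathcal B_n(P_0,r+R)$.

Since $E_{P_n}\phi(\theta_n)=0$, we have $|E_{P_n}\psi(\theta_n)|\le Rc_n^{-1-\delta}=o(N^{-1/2})$. Taking expectations in (4.6) gives

$$\sqrt NE_{P_n}\psi(\theta_0)=-G\sqrt n(\theta_n-\theta_0)+o(1). \tag{4.13}$$

By (4.1) and (4.5), for every vector $v$,

$$\sqrt N\big|v'\{E_{Q_n}\bar\psi(\theta_0)-E_{P_n}\psi(\theta_0)\}\big|\le2r\sqrt{v'\Omega v}+o(1). \tag{4.14}$$

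Lemma 4.1 now shows that $\sqrt N\bar\psi(\theta_0)=O_p(1)$, so Lemma 4.2 applies. Take $v=\Omega^{-1}G\Sigma^{-1}\dot\tau$, for which $v'\Omega v=B^*$ and $v'G=\dot\tau'$. By (4.13),

$$\sqrt n\{\tau(\hat\theta)-\tau(\theta_n)\}=-\sqrt Nv'\{\bar\psi(\theta_0)-E_{P_n}\psi(\theta_0)\}+o_p(1).$$

By Lemma 4.1 and (4.14), every subsequence has a further subsequence along which this converges to $N(y,B^*)$, for some $y$ with $y^2\le4r^2B^*$. The limit of the truncated risk is thus at most $(1+4r^2)B^*$.

**Proof of (iii).** Let $F_1$ be the marginal law of $P_0$. Take $h$ and $\theta_{n,x}$ as in the proof of (i). Put $F_2=(1+\lambda_n'h)F_1$, where

$$\lambda_n=-\{E_0[g(X_t,\theta_{n,x})h(X_t)']\}^{-1}g_0(\theta_{n,x})=O(n^{-1/2}).$$

The IID law $P_n$ with marginal $F_2$ satisfies the moment condition at $\theta_{n,x}$. Moreover, $H(F_1^{\otimes M},F_2^{\otimes M})\le\sqrt MH(F_1,F_2)=O(N^{-1/2})$. With Rosenthal's inequality, this shows that $(P_n,\theta_{n,x})\in\mathcal P_n(R)$ for large $R$.

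The hypothesis says that $\mu<1-2\nu$, so $N^{-1/2}=o(u_0)$. Lemma 4.3 with $\ell=M$ and (4.10) provide laws in $\mathcal B_n(P_0,0)$ and in $\mathcal B_n(P_n,0)$ that are within $1/2$ in total variation.

Under one of these two laws, any estimator misses its target by at least half the distance between the targets, with probability at least $1/4$. Hence

$$\liminf_n\mathcal R_n(\hat\tau_n;\kappa,R)\ge\tfrac14\big(\kappa\wedge x^2B^*/4\big)$$

for large $R$. Since $x$ and $\kappa$ are arbitrary, the claim follows. ∎

### 4.4. Proof of Theorem 3.3

**Proof of (i).** Take any sequences $P_n\in\mathcal P$ and $Q_n\in\mathcal B_n(P_n,r)$. Write $\theta_n=\theta_{P_n}\in[-1,1]$ and $\epsilon_n=n^{-1/2}+n^{-\rho}\log^2n$.

The bounds of Lemma 5.1 are uniform over $\mathcal P$. With (4.1), they give $E_{Q_n}\bar\psi(\theta_n)=O(N^{-1/2})$. With Lemma 4.1, they then give $\bar\psi(\theta_n)=O_p(\sqrt M\epsilon_n)$.

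Since $\rho>\mu/2$, we have $\sqrt M\epsilon_n\to0$. In this model (4.6) holds with $w_j=0$. So for each fixed $z\ge1$,

$$\bar\psi(\theta_n\pm z\epsilon_n)=\bar\psi(\theta_n)\mp z\sqrt M\epsilon_n\{1+o_p(1)\}.$$

The function $\bar\psi$ is continuous and nonincreasing. For large $z$, with probability close to one, it therefore has a zero within $z\epsilon_n$ of $\theta_n$ and no zero elsewhere. Finally, $v_n(\theta)\ge0$, with equality exactly when $\bar\psi(\theta)=0$. Hence $\hat\theta$ is such a zero.

**Proof of (ii).** If $\nu+\mu\ge1$, then (3.1) gives $\rho>1/2$. So here $M=o(n^{1-\nu})$. For each of the two terms in (3.1), we construct two laws in $\mathcal P$ whose means differ by the corresponding power of $n$. We show that their neighborhoods of radius zero contain laws within $1/2$ in total variation. The two-point argument used for Theorem 3.2(iii) then finishes the proof.

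1. Let $F_1$ and $F_2$ be the laws on $\{-1,1\}$ with means $0$ and $u_0/\sqrt M$. Then $\mathrm{TV}(F_1^{\otimes M},F_2^{\otimes M})\le\sqrt MH(F_1,F_2)\le u_0$. Lemma 4.3 and (4.10) apply to the two IID laws. Their means differ by a quantity of order $n^{-\nu-\mu/2}$.

2. Put

$$\pi=\frac{u_0}{2M},\qquad l=M\wedge\lfloor(2\pi)^{-1/(1+b)}\rfloor,\qquad\bar\pi=1-(1-\pi)^l\asymp l\pi.$$

Let the pairs $(\zeta_t,\xi_t)$ be IID, where $\zeta_t$ is a symmetric random sign. Under $F_1$ let $\xi_t=0$. Under $F_2$ let $\xi_t$ be Bernoulli$(\pi)$ and independent of $\zeta_t$. Define

$$X_t=\tfrac12\big\{\zeta_t+\bar\pi^{-1/\eta}\max(\xi_t,\dots,\xi_{t+l-1})\big\}. \tag{4.15}$$

Under both laws $E|X_t|^\eta\le1$, and the mixing coefficients vanish at lags $k\ge l$. Setting $\xi_{t+1},\dots,\xi_{t+l-1}$ to zero turns $(X_i)_{i\le t}$ into a function of the pairs up to time $t$. It changes $(X_i)_{i\le t}$ with probability at most $l\pi$. So for $k<l$ the mixing coefficients are at most $2l\pi\le l^{-b}\le k^{-b}$. Both laws therefore belong to $\mathcal P$.

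Their means differ by $\bar\pi^{1-1/\eta}/2$, where $\bar\pi\asymp\min\{n^{-\nu},n^{-(\nu+\mu)b/(1+b)}\}$. Since $(1-1/\eta)b/(1+b)=1-1/s$, the exponent of this difference is the second term in (3.1).

Now apply Lemma 4.3 to the pairs with $\ell=2M$, which is allowed because $2M\pi=u_0$. Transform both sequences by (4.15). Every window of $M$ values of $X_t$ keeps its law. By the preceding argument, the mixing coefficients are at most $9u_0+2l\pi\le10u_0$, and they vanish at lags above $3n^{1-\nu}$. By (4.10), the two laws lie in the required neighborhoods. By Lemma 4.3(iii), they are within $1/2$ in total variation. ∎

### 4.5. Proof of Proposition 3.4

Uniform integrability gives $\sqrt NE_0(|\phi(\theta_0)|-\epsilon\sqrt N)_+\to0$ for every $\epsilon>0$. A diagonal argument provides $c_n$. The risk bound is proved as in Theorem 3.2(ii), with $(P_n,\theta_n)=(P_0,\theta_0)$. In this case (4.13) follows from (3.2).

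Suppose now that $\sum_k\bar\alpha(k)^{1-2/\eta}\le C$. By Jensen's inequality, $|\phi(\theta_0)/\sqrt M|^\eta$ is uniformly integrable. Hölder's inequality then gives $\int_0^xq^2=o(M)x^{1-2/\eta}$, uniformly over $x\le u\vee\bar\alpha(M)$. The second term of $\Delta_n^2$ is therefore $o(M)\sum_i\bar\alpha(iM)^{1-2/\eta}=o(1)$.

The first term is at most $(D/M)\int_0^uq^2$. If $D=M$, this is $o(1)$ by uniform integrability of $|\phi(\theta_0)|^2$. If $D>M$, then $u\le2\bar\alpha(D-1)$, so $u^{1-2/\eta}\le C/D$. The term is again $o(1)$. ∎

## 5. Auxiliary Lemmas

**Lemma 5.1.** *Let Assumptions 3.1 and 3.2 hold.*

*(i) For each $s'\in[1,s)$, the sums $k^{-1/2}\sum_{t\le k}\{g(X_t,\theta)-g_0(\theta)\}$ are bounded in $L^{s'}(P_0)$, uniformly in $k$ and $\theta\in\mathcal U$.*

*(ii) $\Delta_n\le Cn^{1/2-\rho}\log^2n+o(1)$.*

*Both bounds use only the stationarity of $P_0$, the restriction (1.1), and the bounds on the $\eta$-th moments and on $k^b\alpha_0(k)$.*

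*Proof.* We use the Fuk–Nagaev inequality of Rio (2017, Theorem 6.2), specialized to polynomial rates. Consider centered stationary real variables with bounded $\eta$-th moments and $\alpha(k)\le Ck^{-b}$, where $b>\eta/(\eta-2)$. Their partial sums satisfy

$$\Pr\{|S_k|\ge4y\}\le4\Big(1+\frac{y^2}{Czk}\Big)^{-z/2}+\frac{Ck}z\Big(\frac zy\Big)^s\qquad(y>0,\ z\ge1).$$

Take $z=C\log(e/x)$ and $y=Cz\{\sqrt k+(k/x)^{1/s}\}$, with large constants. The right side is then at most $x$. So the upper $x$-quantile of $|S_k|/\sqrt k$ is at most $C\log(e/x)(1+k^{1/s-1/2}x^{-1/s})$. Applied to each coordinate, this proves (i).

Minkowski's and Markov's inequalities also give $q(x)\le C\sqrt Mx^{-1/\eta}$. Hence

$$q(x)\le C\log(e/x)\big[1+\min\{M^{1/s-1/2}x^{-1/s},\,M^{1/2}x^{-1/\eta}\}\big].$$

If $D=M$, then $\Delta_n^2\le2\int_0^{1/N}q^2\to0$ by (i). Otherwise $D=\lceil n^{1-\nu}\rceil$ and $u\asymp D^{-a}\asymp n^{-\nu}$. In that case, a term $A\log(e/x)x^{-\gamma}$ with $0\le\gamma<1/2$ in a bound for $q$ contributes to $\Delta_n^2$ at most

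$$C\log^3n\,\big\{A^2M^{-a(1-2\gamma)}+A^2Nu^{2-2\gamma}\big\}.$$

The three pairs $(A,\gamma)$ are $(1,0)$, $(M^{1/s-1/2},1/s)$ and $(M^{1/2},1/\eta)$. For these pairs, the second summand has the respective orders

$$n^{1-2(\nu+\mu/2)},\qquad n^{1-2(1-1/s)(\nu+\mu)},\qquad n^{1-2(1-1/\eta)\nu}.$$

For the first two pairs, the first summand is a negative power of $n$. For the third pair it is $M^{1-a(1-2/\eta)}$. This is either a negative power of $n$ or at most $D^{1-a(1-2/\eta)}$, which has the order of the second summand. Using the first pair together with the better of the other two gives (ii). ∎

**Lemma 5.2.** *Let Assumptions 3.1 and 3.2 hold. Let $h:\mathcal X\to\mathbb R^m$ be bounded with $E_0h=0$, and write $S_E=\sum_{t\in E}h(X_t)$. Let $T$ be a fixed integer multiple of $n$. For each $n$ there is a bounded random vector $V$ with $E_0V=0$ such that the densities*

$$f_\lambda=\exp(\lambda'V/\sqrt n)\big/E_0\exp(\lambda'V/\sqrt n)$$

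*have the following properties, uniformly over bounded sets of $\lambda$.*

*(i) $\|V-S_{[1,T]}\|_2=o(\sqrt n)$, and $E_0\exp(z|V|/\sqrt n)=O(1)$ for every $z$. In particular, every moment of $f_\lambda$ is bounded.*

*(ii) Uniformly over windows $W\subset[1,T]$ of length $M$,*

$$\big\|E_0[f_\lambda\mid X_t,\,t\in W]-1-\lambda'S_W/\sqrt n\big\|_2=o(N^{-1/2}).$$

*(iii) For large $n$, the law of $(X_1,\dots,X_n)$ under $f_\lambda P_0$ has $\alpha(k)\le k^{-a}$ for all $k\ge\sqrt M$.*

*Proof.* Unless stated otherwise, probabilities and norms refer to $P_0$. Let $\varepsilon>0$ be small in terms of $a$, $b$ and $\mu$. In exponents, $O(\varepsilon)$ hides a constant that depends only on $b$. Steps 1 and 2 are carried out coordinate by coordinate. Truncation on several scales is also used, for a different purpose, by Merlevède, Peligrad, and Rio (2011).

*1. Construction.* Put $\gamma=\varepsilon(b-1)/4$ and $K=(\log n)^{3/4}$. For an integer $I$ and $0\le i\le I$, let

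$$\ell_0=\lceil n^\varepsilon\rceil,\qquad J=\lceil(T/\ell_0)^{1/I}\rceil,\qquad\ell_i=\ell_0J^i,\qquad\sigma_i^2=\ell_i\,\ell_0^{1-i/I}.$$

Fix $I$ so large that $J^{3+b}\le n^\gamma$ for large $n$. Then $J\le n^{\varepsilon/4}$, $\sigma_0=\ell_0$, and $T\le\sigma_I^2=\ell_I\sim T$. The ratio $\sigma_i/\sigma_{i-1}$ grows as a positive power of $n$.

Divide $[1,\ell_I]$ into consecutive *cells of level $i$*, of length $\ell_i$. Working upward from level 1, define for each cell $\Gamma$ of level $i\ge1$

$$Y_\Gamma=S_\Gamma+\sum_{\Gamma'\subsetneq\Gamma}e_{\Gamma'},\qquad e_\Gamma=\tilde Y_\Gamma-E_0\tilde Y_\Gamma-Y_\Gamma.$$

Here $\tilde Y_\Gamma$ is $Y_\Gamma$ clipped at $\pm K\sigma_i$, and $e_\Gamma=0$ at level 0. For an interval $E\subset[1,\ell_I]$, put

$$V_E=S_E+\sum_{\Gamma\subset E}e_\Gamma,\qquad V=V_{[1,\ell_I]}.$$

Each $V_E$ is centered and depends only on the observations in $E$. For a cell of level $i$ we have $|V_\Gamma|\le2K\sigma_i$. If $i\ge1$, then $Y_\Gamma$ is the sum of $V_{\Gamma'}$ over the $J$ subcells of level $i-1$.

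We show by induction that $E_0V_\Gamma^2\le C\ell_i$ at level $i$. At level 0 this is (4.3). Suppose it holds at level $i-1$. Let $Y$ be a sum of $V_\Gamma$ over at most $2J$ cells of that level. Separate the odd and even cells, and apply (4.4) and Bernstein's inequality. Since $K^2\sigma_{i-1}\le\sigma_i$,

$$\Pr\{|Y|>x\sigma_i\}\le Ce^{-cx^2}+CJ\ell_{i-1}^{-b}\qquad(0<x\le K). \tag{5.1}$$

The quantity $e^{-cK^2}$ is smaller than every power of $1/n$. So at level $i$,

$$e_\Gamma\text{ is constant outside an event of probability at most }CJ\ell_{i-1}^{-b}. \tag{5.2}$$

More precisely, $\tilde Y_\Gamma-Y_\Gamma$ vanishes outside that event and is bounded by $JK\sigma_i$. We use this for equal or adjacent cells, and (4.2) for the other pairs. For any set $\mathcal C$ of cells of level $i$, we obtain

$$\Big\|\sum_{\Gamma\in\mathcal C}e_\Gamma\Big\|_2^2\le C|\mathcal C|J^{3+b}K^2\ell_0\ell_i^{1-b}\le|\mathcal C|\,\ell_0\,n^{-2\gamma}. \tag{5.3}$$

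Summing over the levels gives

$$\|V_E-S_E\|_2\le In^{-\gamma}|E|^{1/2} \tag{5.4}$$

when $E$ is a cell of level $i$. This completes the induction. Consequently (5.1)–(5.3) hold at all levels, and (5.4) holds for all intervals.

*2. General intervals.* An interval is a union of at most $2J$ maximal cells of each level and fewer than $2\ell_0$ further points. Hence, for large $n$,

$$|V_E|\le n^\varepsilon|E|^{1/2}. \tag{5.5}$$

A level with $\ell_i\le n^{1-2\varepsilon}$ contributes at most $\sqrt n$ to $V_E$. Applying (5.1) to the other levels gives

$$\Pr\{|V_E|>(I+2)K\sigma_I\}\le n^{-b+O(\varepsilon)}. \tag{5.6}$$

Let $\bar V_E$ be $V_E$ clipped at $\pm(I+2)K\sigma_I$. This leaves $V$ unchanged. By (5.5), (5.6) and $b>1$, we have $\|\bar V_E-V_E\|_2\le1$.

For adjacent intervals $E$ and $E'$, the difference $V_{E\cup E'}-V_E-V_{E'}$ is a sum of at most $I$ terms $e_\Gamma$. By (5.3),

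$$\|\bar V_{E\cup E'}-\bar V_E-\bar V_{E'}\|_2\le n^\varepsilon. \tag{5.7}$$

We now return to vectors. Put $U_E=\exp(\lambda'\bar V_E/\sqrt n)$, $U_\emptyset=1$ and $U=U_{[1,\ell_I]}$. Since $K=o(\log n)$, all $U_E$ and $1/U_E$ are bounded by $n^{o(1)}$.

*3. Proof of (i).* The first assertion follows from (5.4), (4.3) and $\ell_I\sim T$.

Each coordinate of $V$ equals $\tilde Y_\Gamma-E_0\tilde Y_\Gamma$ for the top cell $\Gamma$. Here $|\tilde Y_\Gamma|\le K\sigma_I$, and the tail of $\tilde Y_\Gamma$ obeys (5.1). Since $e^{CK}J\ell_{I-1}^{-b}\to0$ for every $C$, integrating this tail bounds the exponential moments. Finally, $E_0U\ge1$ by Jensen's inequality.

*4. Proof of (ii).* Let $E_-$ and $E_+$ be the parts of $[1,\ell_I]$ before and after $W$, and let $t=\max W$. We first show that

$$\big\|E_0[U_{E_+}\mid X_i,\,i\le t]-E_0U_{E_+}\big\|_2\le n^{-1/2+O(\varepsilon)}. \tag{5.8}$$

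Let $E_j=[t+2^j,\ell_I]$ for $j\ge0$. Then $U_{E_+}-1$ is the sum of $O(\log n)$ differences $U_{E_j}-U_{E_{j+1}}$. The $j$-th difference depends only on observations from time $t+2^j$ onward. By (5.5) and (5.7), clipping it at $\pm n^{-1/2+2\varepsilon}2^{j/2}$ changes it by at most $n^{-1/2+2\varepsilon}$ in $L^2$.

Let $Y$ be the clipped difference, and let $\hat Y$ be its conditional mean given the observations up to $t$. By (4.2),

$$\operatorname{var}\hat Y=\operatorname{cov}(Y,\hat Y)\le4n^{-1+4\varepsilon}2^j\alpha_0(2^j)\le Cn^{-1+4\varepsilon}.$$

Summing over $j$ proves (5.8). The same argument, with time reversed, applies to $U_{E_-}$.

By (5.7), $\|U-U_{E_-}U_WU_{E_+}\|_2\le n^{-1/2+O(\varepsilon)}$. Condition first on all observations up to $t$, and then on those in $W$. By (5.8) and its reverse,

$$E_0[U\mid X_i,\,i\in W]=U_W\,E_0U_{E_-}\,E_0U_{E_+}+O_{L^2}(n^{-1/2+O(\varepsilon)}).$$

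For small $\varepsilon$ the error is $o(N^{-1/2})$, because $\mu>0$. Since $\mu<1$, (5.5) gives $\|V_W\|_\infty=o(\sqrt n)$. By (5.4), it follows that

$$U_W=1+\lambda'S_W/\sqrt n+o_{L^2}(N^{-1/2}).$$

Divide by $E_0U\ge1$. Taking expectations shows that $E_0U_{E_-}E_0U_{E_+}/E_0U=1+o(N^{-1/2})$, and (ii) follows.

*5. Proof of (iii).* Let $\sqrt M\le k\le n$. Let $A$ and $A'$ be events determined by the sample up to time $t$ and from time $t+k$, respectively. Fix an integer $j_0\ge b/\varepsilon$, and choose a level $i$ with $kn^{-5\varepsilon}\le\ell_i\le kn^{-4\varepsilon}$. For large $n$, the gap between the two events contains $j_0$ consecutive cells $\Gamma_1,\dots,\Gamma_{j_0}$ of level $i$. Let $E_-$ and $E_+$ now denote the parts of $[1,\ell_I]$ before and after these cells.

For $z\in[0,1]^{j_0}$, let $Q_z$ have $P_0$-density proportional to $U_{E_-}U_{E_+}\prod_jU_{\Gamma_j}^{z_j}$. Put

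$$F(z)=Q_z(A\cap A')-Q_z(A)Q_z(A').$$

The partition into $E_-,\Gamma_1,\dots,\Gamma_{j_0},E_+$ cuts a bounded number of cells, all of level above $i$. By (5.2) and (5.6), the densities of $f_\lambda P_0$ and $Q_{(1,\dots,1)}$ are proportional outside an event of probability $n^{O(\varepsilon)}k^{-b}$. Both densities are at most $n^{o(1)}$. So the two laws are within $n^{O(\varepsilon)}k^{-b}$ in total variation.

If some $z_j=0$, the density of $Q_z$ is a product of two factors, which depend on observations on opposite sides of $\Gamma_j$. The factors and their reciprocals are at most $n^{o(1)}$. By (4.2),

$$|F(z)|\le n^{o(1)}\alpha_0(\ell_i)\le n^{O(\varepsilon)}k^{-b}.$$

The derivative $\partial_1\cdots\partial_{j_0}F(z)$ is the joint cumulant under $Q_z$ of $\mathbb I_A$, $\mathbb I_{A'}$ and the $j_0$ variables $\log U_{\Gamma_j}$. By (5.5), each of these last variables is bounded by $Cn^{-\varepsilon}$. The derivative is therefore $O(n^{-\varepsilon j_0})=O(k^{-b})$.

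The integral of this derivative over the cube is the alternating sum of $F$ over the vertices. Every vertex other than $(1,\dots,1)$ has a zero coordinate. Hence $|F(1,\dots,1)|\le n^{O(\varepsilon)}k^{-b}$.

Under $f_\lambda P_0$ we thus have $\alpha(k)\le n^{O(\varepsilon)}k^{-b}$. Since $k\ge cn^{\mu/2}$ and $a<b$, this is at most $k^{-a}$ when $\varepsilon$ is small and $n$ is large. ∎
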